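# On the Cost of Changing Welfare Functions in Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adversarial-fair KWIK (KWIK-AF) learning, an adversary chooses both the welfare function and the state from which the agent must plan. We ask whether experience gathered for one welfare function can be reused for another. For linear objectives it can: $M$ objectives are known to cost only about $\log M$ times as much as one. We show that this fails for fair objectives. There are $M$ Gini welfare functions for which every KWIK-AF learner needs $\Omega(SM/(\varepsilon^2\log^7 M))$ exploration actions, in MDPs with $S$ states, two actions, and effective horizon $O(\log M)$. With a simulator, the dependence on $M$ is polylogarithmic. We give a matching algorithm, so the worst-case sample complexity of $M$ welfare functions is $\tilde\Theta(S(A+M)/\varepsilon^2)$ at logarithmic horizon, once $S$, $1/\varepsilon$, and the number of beneficiaries exceed fixed polynomials in $M$. The adversary falsifies no observation. It spoils old samples solely by choosing where the agent starts.

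**Keywords:** Fair RL · KWIK Learning · Sample Reuse · Adaptive Adversaries

## 1 Introduction

A society seldom agrees on one welfare function, and its views change over time. Cousins et al. (2024) build this into their KWIK-AF model by letting an adversary select the welfare function. Since fair policies depend on the start state, they also let the adversary reposition the agent whenever it outputs a policy.

Suppose that society only ever chooses among $M$ welfare functions, all known in advance. How should the cost of learning grow with $M$? The environment is the same for all of them, so one expects to collect a single dataset, take a union bound, and pay a factor of $\log M$.

We prove that the factor can be $M$, up to logarithms. An agent that does not control its start state cannot afford to finish exploring everything it can reach, so it must plan around small gaps in its knowledge. The adversary can arrange for these gaps to correlate with the errors in the agent's old samples. A nonlinear welfare function turns that correlation into an unfair policy.

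Our contributions are as follows.

1. Section 3 gives a KWIK-AF learner for any $M$ Lipschitz welfare functions. It takes $\tilde O(S(A+M)/\varepsilon^2)$ exploration actions, up to horizon factors.
2. The term in $M$ disappears if the welfare functions are linear, or if the agent has a simulator.
3. Section 4 contains the main result: the term in $M$ is otherwise necessary, even for Gini welfare functions. The dependence on $M$ thus differs exponentially between simulator access and online exploration in *tabular* MDPs.

### 1.1 Related Work

The $E^4$ bound of Cousins et al. (2024) covers all Lipschitz welfare functions and is quadratic in $S$. That work gives no lower bound and does not consider the size of the welfare class.

For scalar rewards, reuse is well understood. Zhang, Ma, and Singla (2020) learn $M$ tasks at a $\log M$ overhead, and Chen and Zhang (2026) obtain the near-optimal episodic rate, again proportional to $\log M$. Wu et al. (2021) study adversarial linear preferences. Wang (2026) shows that, with a simulator, all convex combinations of $g$ rewards cost a factor $\min(S,\log g)$, up to logarithms in the other parameters. The known lower bounds for a list of $M$ objectives grow only as $\log M$. By theorem 3.2, no argument that remains valid with a simulator can give more than polylogarithmic growth.

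Our algorithm combines known techniques. It uses staged Q-learning (Zhang, Zhou, and Ji, 2020), monotone lower estimates (Sidford et al., 2018), and chaining over Maurey covers, as in Wang (2026). It passes from linear to nonlinear objectives by the approachability reduction of Miryoosefi and Jin (2022).

The lower bound is our principal contribution. Its near-uniform transitions resemble those of Jin et al. (2020), but its mechanism is closer to adaptive data analysis (Dwork et al., 2015; Hardt and Ullman, 2014) and to adversaries who insert correctly labeled data (Larsen et al., 2026). Our adversary, however, inserts no data, and has only $SM$ possible queries, all fixed in advance.

### 1.2 Background

**MDPs and welfare** An MDP has $S$ states, $A\ge2$ actions, transition function $\mathbf P$, and discount $\gamma$. Rewards lie in $[0,1]^g$, with one coordinate per beneficiary. Given the state and action, they are independent of the next state. Policies may be randomized and history dependent, and $\mathbf V^\pi(s)$ is the vector of expected discounted rewards.

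Welfare functions are 1-Lipschitz in $\|\cdot\|_\infty$. A *Gini* welfare function applies nonincreasing, nonnegative weights summing to 1 to the utilities sorted in ascending order. A policy $\pi$ is *$\varepsilon$-optimal* for $(s,\mathrm W)$ if $\mathrm W(\mathbf V^\pi(s))\ge\sup_{\pi'}\mathrm W(\mathbf V^{\pi'}(s))-\varepsilon$.

**Definition 1.1** (KWIK-AF Learner; Cousins et al., 2024). *At each step the adversary presents some $\mathrm W\in\mathcal W$. The agent either takes an exploration action and observes its reward and next state, or outputs a policy, after which the adversary chooses the next state. The agent has sample complexity $m$ if, for every MDP and adversary, with probability at least $1-\delta$, it takes at most $m$ exploration actions and every output is $\varepsilon$-optimal for the current state and welfare function.*

The adversary may depend on the MDP and on the past. In our lower bound it needs neither the agent's coins nor any future randomness. An agent *with a simulator* may also sample any state-action pair, at the cost of one exploration action.

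We take $\varepsilon\le1$. The notation $\tilde O$ hides polylogarithmic factors in $S,A,g,M,\frac1{1-\gamma},\frac1\varepsilon,\frac1\delta$.

## 2 Motivating Examples

These examples are informal, and the proofs do not rely on them.

**Example 2.1** (A Reusable Sample). *A state $u$ leads to one of $d$ contexts, and context $j$ has a hidden sign $\tau_j$. Playing $y_j\in[-1,1]$ in each context $j$ transfers utility $\alpha\langle\tau,y\rangle/d$ between two beneficiaries. Fairness requires the agent to cancel this transfer to within $\varepsilon$. It also requires $y\approx b$, where each sign $b_j$ is learned from about $\varepsilon^{-2}$ visits to a separate state.*

If the agent knows all of $b$, it can take $y=b$. This choice is unrelated to the samples from $u$, so about $\varepsilon^{-2}$ old samples estimate the transfer, even for many different $b$.

**Example 2.2** (A Biased Gap). *Now the agent knows $b_j$ only outside a set $U$ of density $q$, and plays $y_j=0$ on $U$. Let $\mu_j$ be its posterior mean of $\tau_j$. Suppose that $j$ enters $U$ with probability $q\left(1+\frac14 b_j(\tau_j-\mu_j)\right)$.*

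To the agent, $U$ looks like an ordinary random set, since $\tau_j-\mu_j$ has posterior mean zero. Nevertheless, the transfer shifts by order $q\alpha$.

The agent has three evident defenses. It can finish learning $b$, but only a $q$ fraction of its visits land in $U$. It can learn $\tau$, using $d/\alpha^2$ samples. Or it can resample $u$ at each use. With $q=1/M$, $\alpha\approx M\varepsilon$, $d=M^3$, and $M$ uses of $u$, each defense costs a factor of $M$.

A cheaper defense would learn a small random part of $U$ and test it for bias. We prevent this by making each $b_j$ the parity of $\log_2M$ hidden signs.

## 3 An Algorithm for Finite Welfare Classes

Let $\eta=\varepsilon/4$ and $H=\left\lceil\frac1{1-\gamma}\ln\frac1{\eta(1-\gamma)}\right\rceil$. Write $\bar{\mathbf V}^\pi$ for the value truncated after $H$ steps, so that $\|\bar{\mathbf V}^\pi(s)-\mathbf V^\pi(s)\|_\infty\le\eta$. Let $\mathcal B$ be the unit $\ell_1$ ball of $\mathbb R^g$. The agent explores in episodes of $H$ consecutive actions, which are of two kinds.

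### 3.1 Scouting

Scouting learns all linear objectives $w\in\mathcal B$ at once. The agent keeps lower estimates $Q_{w,h}(s,a)$, initially $-(H-h+1)$, and error bounds $G_h(s,a)$, initially $2H$. Let $V_{w,h}(s)$ and $G_h(s)$ be their maxima over actions, both zero at $h=H+1$. A scouting episode acts greedily with respect to $G$.

Scouting visits to each triple $(h,s,a)$ are divided into stages of lengths $n_1=H$ and $n_{l+1}=\lfloor(1+1/H)n_l\rfloor$. When a stage with observations $(R_i,s_i')_{i\le n}$ ends, set

$$Q_{w,h}(s,a)\leftarrow\max\Big\{Q_{w,h}(s,a),\ \frac1n\sum_i\big(\langle w,R_i\rangle+\gamma V^{(i)}_{w,h+1}(s_i')\big)-\frac{H\iota}{\sqrt n}\Big\},$$

$$G_h(s,a)\leftarrow\frac1n\sum_iG^{(i)}_{h+1}(s_i')+\frac{2H\iota}{\sqrt n}.$$

The superscript $(i)$ denotes the table at the time of observation $i$, and $\iota$ is a polylogarithmic factor fixed in appendix A.1. The table for any $w$ can be recomputed from the stored observations. Let $\pi_w$ be greedy with respect to $Q_w$.

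**Lemma 3.1** (Scouting). *Suppose scouting episodes begin only at states with $G_1(s)>\eta$. Then there are $\tilde O(SAH^5/\varepsilon^2)$ of them. With probability at least $1-\delta/2$, at all times and for all $s$ and $w\in\mathcal B$,*

$$\max_\pi\langle w,\bar{\mathbf V}^\pi(s)\rangle-G_1(s)\le V_{w,1}(s)\le\langle w,\bar{\mathbf V}^{\pi_w}(s)\rangle .$$

### 3.2 Rehearsal

Between episodes, the agent handles the current pair $(s,\mathrm W)$ as follows.

1. If the pair is unopened and $G_1(s)>\eta$, run a scouting episode.
2. If it is unopened and $G_1(s)\le\eta$, *open* it and proceed to step 3. Opening freezes a copy of the tables and selects $v^*$ to maximize $\mathrm W$ over
$$\hat Z=\{v\in[0,H]^g:\langle w,v\rangle\le V_{w,1}(s)+\eta\text{ for all }w\in\mathcal B\}.$$
3. If it is open and has had fewer than $T=\Theta(H^2\varepsilon^{-2}\log(2gSM/\delta))$ *rehearsals*, run the next one. Rehearsal $t$ follows the frozen policy $\pi_{w_t}$ and records the discounted reward vector $Y_t$. The weights $w_t$ come from Hedge over the $2g$ signed unit vectors, with gains $\langle\cdot,v^*-Y_t\rangle$.
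4. Otherwise, output the uniform mixture of $\pi_{w_1},\dots,\pi_{w_T}$.

**Theorem 3.2** (Upper Bounds). *Every class of $M$ welfare functions is KWIK-AF learnable with sample complexity*

$$\tilde O\big((SAH^6+SMH^3)/\varepsilon^2\big).$$

*If the functions are linear, or if the agent has a simulator, then $\tilde O(SAH^6/\varepsilon^2)$ suffices.*

*Proof Sketch.* Rehearsals steer the value of the mixture to $v^*$. Linear objectives need no rehearsals, and a simulator lets all pairs share one set of rehearsal samples. The full proof is in appendix A.2. □

## 4 The Limits of Sample Reuse

Rehearsing each pair $(s,\mathrm W)$ on fresh samples appears wasteful. We now show that its cost cannot be avoided.

**Theorem 4.1** (Lower Bound). *There are absolute constants $c,C>0$ such that the following holds. Let $M=2^r\ge C$ and $g\ge Cr^2M^3$. There is a class of $M$ Gini welfare functions such that, whenever*

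$$S\ge CrM^7,\qquad\frac1{1-\gamma}\ge2r+3,\qquad\varepsilon\le\frac c{r^3M^{3/2}},\qquad\delta\le\frac1{10},$$

*every KWIK-AF learner for this class has sample complexity*

$$m=\Omega\left(\frac S{\varepsilon^2}\Big(A+\frac M{r^7}\Big)\right).$$

In particular, take $A=2$ and $\frac1{1-\gamma}=2r+3$, with $S,g,1/\varepsilon$ polynomial in $M$. A simulator then needs $S\varepsilon^{-2}\operatorname{polylog}M$ samples, whereas KWIK-AF learning needs $SM\varepsilon^{-2}/\operatorname{polylog}M$.

Throughout the construction, we set

$$q=1/M,\qquad d=M^3,\qquad\Delta=10^6r^3\varepsilon,\qquad\alpha=M\Delta .$$

For small $c$ we have $\alpha\le\frac12$. The actions are $\pm1$, and any further actions duplicate $+1$.

### 4.1 Building Blocks

**States** We use the following kinds of states.

- A *lever* has a hidden sign $b$. Action $z$ leads to the *payoff state* $o\in\{\pm1\}$ with probability $(1+o\Delta zb)/2$.
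- A *cell of type* $j\in[d]$ consists of $r$ levers $(j,i)$, with signs $b_{j,i}$ and parity $\bar b_j=\prod_ib_{j,i}$. A *window* consists of one cell of each type.
- A *tree* is a deterministic binary tree with leaves indexed by $k\in\{\pm1\}^r$. Each leaf has its own hidden vector $\tau\in\{\pm1\}^d$. For $\sigma=\pm1$, it leads to the *relay state* $(j,1,\sigma)$ with probability $(1+\sigma\alpha\tau_j)/(2d)$.
- For $i\le r$, action $x$ at relay state $(j,i,\sigma)$ leads to $(j,i+1,\sigma x)$.
- A *start state* has a tree and a window. With probability $\frac12$ it leads to the root, and otherwise to a uniformly random lever of the window.

Payoff states and the final relay states $(j,r+1,\sigma)$ lead to an absorbing sink. The payoff states, relay states, and sink are shared by the whole MDP. Every state other than the sink has a fixed depth $h\le2r+2$ below the start states.

**Rewards** Let $N\in[rd,2rd)$ be a power of two. Let $\Gamma$ consist of $rd$ columns of an $N\times N$ Hadamard matrix, indexed by $(j,i)$. Orthogonality gives $\|\Gamma v\|_\infty\ge\|v\|_2$.

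Form blocks $l=0,\dots,2r$ of $4N$ beneficiaries each, and index block 0 by $(\nu,s_1,s_2)\in[N]\times\{\pm1\}^2$. Define

$$\xi=\frac1{2(2r+1)(2r+2)},\qquad\omega_l=2\xi(2r+1-l),\qquad\chi_k=(0,k,-k)\in\mathbb R^{2r+1}.$$

The following table lists all nonzero *payments*.

| Where | Recipient | Payment |
|---|---|---|
| Start state | Block $l\ge1$ | $4+l/r$ |
| Start state | Anyone outside the blocks | $8$ |
| Payoff state $o$ | Everyone | $o$ |
| Lever $(j,i)$, action $z$ | $(\nu,s_1,s_2)$ | $-s_1\Gamma_{\nu,(j,i)}z$ |
| Relay $(j,i,\sigma)$, $i\le r$, action $x$ | $(\nu,s_1,s_2)$ | $s_1\Gamma_{\nu,(j,i)}x/r$ |
| Relay $(j,r+1,\sigma)$ | $(\nu,s_1,s_2)$ | $s_2\sigma$ |
| Leaf $k$ | Block $l\ge0$ | $(\chi_{k,l}-\langle\omega,\chi_k\rangle)/(2r)$ |

A payment $f$ at depth $h$ corresponds to reward $\frac12+\gamma^{-h}f/50$, and the sink has reward $\frac12$. Since $\gamma^{-h}\le3$, all rewards lie in $[0,1]$.

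**Welfare functions** For $k\in\{\pm1\}^r$, the function $\mathrm W_k$ gives weight $(\omega_l+\xi\chi_{k,l})/(4N)$ to each of the ranks $4Nl+1,\dots,4N(l+1)$. It gives an additional $\frac12$ to the lowest rank, and zero to all remaining ranks. These weights are nonnegative and nonincreasing, and they sum to 1, so $\mathrm W_k$ is a Gini welfare function.

**Lemma 4.2** (Fair Policies Estimate the Transfer). *Fix a start state and an index $k$. Let $\tau$ belong to leaf $k$ of its tree, and let $\bar b$ be the parities of its window. Every policy determines $y\in[-1,1]^d$ and $\theta\in\mathbb R$, without reference to any hidden sign, with the following property. If $|\langle\tau,\bar b\rangle|\le10\sqrt d$ and the policy is $\varepsilon$-optimal for $\mathrm W_k$ from this start state, then*

$$\|y-\bar b\|_1\le\frac d{100}\qquad\text{and}\qquad\left|\frac{\langle\tau,y\rangle}d-\theta\right|\le\frac q{100}.$$

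### 4.2 The Reference Experiment

By Bertrand's postulate, there is a prime $p$ with $S/(20rMd)\le p\le S/(10rMd)$. Note that $p\ge d$.

**Definition 4.3** (Reference MDP). *There are $M$ epochs. Each has its own pool of cells $(j,a)$, for $j\in[d]$ and $a\in\mathbb Z_p$, where $j$ is the type. Each also has one window for every $t=(t_1,t_2)\in[M]\times\mathbb Z_p$, whose default cell of type $j$ is $(j,t_1j+t_2)$.*

*Every window of every epoch independently draws $U\subseteq[d]$, including each $j$ independently with probability $q$. If $|U|\le2qd$, then for each $j\in U$ the window uses a new private cell in place of its default cell.*

*Each index $t$ owns $M^2$ trees, and hence $d$ leaves. These trees are shared by all epochs. In each epoch, window $t$ has one start state for each of them. All hidden signs are independent and uniform. The MDP is padded to $S$ states, which are then labeled by a uniformly random permutation.*

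Two windows share at most one cell, since two lines over $\mathbb Z_p$ meet at most once. The construction uses at most $4rMdp$ levers and start states, $2Mdp$ tree states, and $2d(r+1)+3$ other states. Even with the $rd+dp$ states added in the proof, the total is at most $10rMdp\le S$.

The agent begins at the sink, and the adversary proceeds epoch by epoch. It *queries* each start state $s$ of the epoch with each $\mathrm W_k$, in a fixed order. During a query it presents $\mathrm W_k$ and places the agent at $s$ after every output, until the agent outputs a policy at $s$.

### 4.3 Analysis

*Proof Sketch of Theorem 4.1.* An agent with a small budget must neglect some triple consisting of an epoch, a window, and a leaf. We add spare cells to the MDP, so that the adversary can decide, through its choice of start states alone, which cells of that window are private. It makes this choice as in example 2.2.

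The agent's view is then almost unchanged in distribution, but the posterior mean of $\langle\tau,y\rangle/d$ moves by at least $q/10$. By lemma 4.2, the agent cannot succeed against both adversaries. The full proof is in appendix A.4. □

## 5 Conclusion

Adversarial start states make each additional notion of fairness about as expensive as an additional action at every state. The effect requires nonlinear welfare, and it vanishes with a simulator. Guarantees for fair RL proved with a generative model therefore need not transfer to online exploration, even in tabular MDPs with short horizons.

Several questions remain open. Our bounds match for $M$ up to roughly $\min(g^{1/3},S^{1/7},\varepsilon^{-2/3})$, and we do not determine where the growth in $M$ stops. We have not optimized horizon factors or computation. Our algorithm outputs mixtures of time-dependent policies, although the lower bound covers all policies, including stationary ones. Finally, our adversary knows the MDP and watches the agent's trajectory. We do not know whether a start-state sequence fixed in advance can force the same cost.

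## References

Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

C. Cousins, K. Asadi, E. Lobo, and M. L. Littman. On welfare-centric fair reinforcement learning. *Reinforcement Learning Conference*, 2024.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

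S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. *ICML*, 2022.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

X. Zhang, Y. Ma, and A. Singla. Task-agnostic exploration in reinforcement learning. *NeurIPS*, 2020.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A Proofs

### A.1 Proof of Lemma 3.1

**Number of episodes** Consider the first $K$ scouting episodes. Let $\Sigma_h$ be the sum of the values $G_h(s_h)=G_h(s_h,a_h)$ encountered in them at step $h$.

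First-stage visits contribute at most $2SAH^2$. A value computed from a stage of length $n$ is used at most $(1+1/H)n$ times. Each triple has $O(H\log2K)$ stages, because $n_{l+1}\ge(1+\frac1{2H})n_l$. By Cauchy–Schwarz,

$$\Sigma_h\le2SAH^2+O\big(H\iota\sqrt{SAHK\log2K}\big)+(1+1/H)\Sigma_{h+1}.$$

Unrolling gives $K\eta\le\Sigma_1=O\big(SAH^3+\iota\sqrt{SAH^5K\log2K}\big)$. We may therefore choose $K_0=\tilde O(SAH^5/\varepsilon^2)$ and $\iota=C_1\ln^2(SAHK_0g/\delta)$, for a large constant $C_1$, so that $K\le K_0$ always.

**Concentration** Let $\bar R$ denote mean rewards. We claim that, with probability at least $1-\delta/2$, every completed stage satisfies

$$\Big|\frac1n\sum_i\Big(\langle w,R_i-\bar R(s,a)\rangle+\gamma f_i(s_i')-\gamma\mathbf Pf_i(s,a)\Big)\Big|\le\frac{H\iota}{\sqrt n}\tag{1}$$

for all $w\in\mathcal B$. This is claimed both for $f_i=V^{(i)}_{w,h+1}$ and for $f_i=V^*_{w,h+1}$, the optimal truncated value of the scalarized reward. Coordinatewise Hoeffding bounds handle the reward term.

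For the transition term, draw $K_0$ rewards for each triple in advance and condition on them. Let $\operatorname{dist}(w,w')$ be the maximum of $|\langle w-w',R\rangle|$ over these rewards and all mean rewards. By induction on the updates, both choices of $f_i$ are $H$-Lipschitz in $w$ under $\operatorname{dist}$, on every sample path.

Put $L=\ln(SAHK_0g/\delta)$. Each $w\in\mathcal B$ is the mean of a random signed unit vector. By Hoeffding's inequality, some average of $O(4^lL)$ such vectors is within distance $2^{-l}$ of $w$. Hence $\mathcal B$ has a $2^{-l}$-net of log-size $O(4^lL^2)$.

Telescope along these nets for $l=0,\dots,\lceil\log_2K_0\rceil$. A link at level $l$ gives a martingale with increments $O(H2^{-l})$. By Azuma's inequality and a union bound over stages and pairs of net points, its average is $O(HL/\sqrt n)$. The same bound holds at the coarsest net. There are $O(L)$ levels, and the remainder is at most $2H/K_0$. This proves (1).

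**The two inequalities** The tables $V_w$ only increase over time. So (1) gives

$$Q_{w,h}\le\langle w,\bar R\rangle+\gamma\mathbf PV_{w,h+1}$$

at all times, and the initial values satisfy this too. Backward induction shows that $\pi_w$ earns at least $V_{w,1}$.

Next, $Q^*_{w,h}-Q_{w,h}\le G_h$ holds initially. Whenever it holds for all actions, $V^*_{w,h}(s)-V_{w,h}(s)\le G_h(s)$. At an update, (1) and induction give

$$Q^*_{w,h}(s,a)\le\frac1n\sum_i\Big(\langle w,R_i\rangle+\gamma V^{(i)}_{w,h+1}(s_i')+G^{(i)}_{h+1}(s_i')\Big)+\frac{H\iota}{\sqrt n}\le Q_{w,h}(s,a)+G_h(s,a).$$

The inequality therefore persists. □

### A.2 Proof of Theorem 3.2

Fix an opened pair. By lemma 3.1, $\hat Z$ contains every truncated value vector from $s$, so the optimal welfare is at most $\mathrm W(v^*)+\eta$. The lemma also gives $\langle w,v^*-\bar{\mathbf V}^{\pi_w}(s)\rangle\le\eta$ for all $w\in\mathcal B$.

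Hedge with $2g$ experts and gains in $[-H,H]$ has regret $O(H\sqrt{T\log2g})$ (Freund and Schapire, 1997). Thus

$$\Big\|v^*-\frac1T\sum_tY_t\Big\|_\infty\le\frac1T\sum_t\langle w_t,v^*-Y_t\rangle+O\Big(H\sqrt{\tfrac{\log2g}T}\Big).$$

Given the past, $Y_t$ has mean $\bar{\mathbf V}^{\pi_{w_t}}(s)$. Apply Azuma's inequality to the inner products and to each coordinate. Except with probability $\delta/(2SM)$, the mixture has truncated value within $2\eta$ of $v^*$. Its true value is then within $3\eta$ of $v^*$, so it is $4\eta$-optimal, and $4\eta=\varepsilon$.

A union bound covers all pairs. Rehearsals use at most $SMTH$ actions, and scouting uses at most $HK_0$.

For linear $\mathrm W=\langle w,\cdot\rangle$, the agent outputs $\pi_w$ whenever $G_1(s)\le\eta$. This policy is $3\eta$-optimal.

With a simulator, the agent scouts from each $s$ until $G_1(s)\le\eta$, and then opens all pairs at $s$. It next draws one fresh sample for each $(t,h,s,a)$ with $t\le T$. Rehearsal $t$ of every pair is simulated from the samples with index $t$. For each fixed pair, these rehearsals have the same law as real ones, so the same union bound applies. The cost is at most $HK_0+SATH$. □

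### A.3 Proof of Lemma 4.2

Fix a policy, and let $z_{j,i}$ be its mean action at lever $(j,i)$. Conditionally on entering the tree, let $\hat k$ be the leaf reached, $J$ the relay index, and $\psi$ the mean final relay sign. Note that $J$ is uniform. Let $x_{j,i}$ be the mean of the $i$th relay action given $J=j$.

Let $F$ be the vector of expected total payments, so that $\mathbf V^\pi=\frac1{2(1-\gamma)}\mathbf 1+F/50$. Every block member receives the common amount

$$\frac{\Delta\langle z,b\rangle}{2rd}-\frac{\mathbb E\langle\omega,\chi_{\hat k}\rangle}{4r}.$$

In addition, member $(\nu,s_1,s_2)$ of block 0 and each member of block $l\ge1$ receive, respectively,

$$\frac{s_1(\Gamma(x-z))_\nu}{2rd}+\frac{s_2\psi}2\qquad\text{and}\qquad4+\frac lr+\frac{\mathbb E\chi_{\hat k,l}}{4r}.$$

The blocks are therefore always sorted in order, with the remaining beneficiaries on top. The additional terms in block 0 average to zero.

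Now use $\langle z,b\rangle=rd-\|z-b\|_1$ and $\langle\chi_k,\chi_{\hat k}\rangle=2r-4\operatorname{Ham}(k,\hat k)$, where $\operatorname{Ham}$ is Hamming distance. It follows that $\mathrm W_k(F)$ equals a policy-independent constant minus

$$\mathcal L=\frac{\Delta\|z-b\|_1}{2rd}+\frac\xi r\,\mathbb E\operatorname{Ham}(k,\hat k)+\frac{\|\Gamma(x-z)\|_\infty}{4rd}+\frac{|\psi|}4.$$

The policy that selects leaf $k$ and plays $x=z=b$ has

$$\mathcal L=\frac{\alpha|\langle\tau,\bar b\rangle|}{4d}\le\frac{2.5\Delta}{\sqrt M}\le10\varepsilon$$

for large $M$. An $\varepsilon$-optimal policy thus has $\mathcal L\le60\varepsilon$. Write $\rho=\mathbb P(\hat k\ne k)$. Since $\xi/r\ge1/(24r^3)$ and $\|v\|_1\le\sqrt{rd}\,\|\Gamma v\|_\infty$, we obtain

$$\frac{\|z-b\|_1}d\le\frac{120}{10^6},\qquad\frac{\|x-z\|_1}d\le240c,\qquad\rho\le1440r^3\varepsilon\le\frac12,\qquad|\psi|\le240\varepsilon .$$

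Let $y_{j,\sigma}$ be the mean product of the $r$ relay actions, given that the policy reaches leaf $k$ and then $(j,1,\sigma)$. Set it to zero if leaf $k$ is never reached. This quantity does not depend on any hidden sign. Define

$$y_j=\frac{y_{j,+}+y_{j,-}}2,\qquad\theta=-\frac1{2\alpha d}\sum_j(y_{j,+}-y_{j,-}).$$

The mean final sign given $\hat k=k$ is $\alpha(\langle\tau,y\rangle/d-\theta)$. Its magnitude is at most $|\psi|+2\rho\le\Delta/100$. Dividing by $\alpha$ proves the second claim.

For the first claim, the product of the relay actions differs from $\bar b_J$ with probability at most $\|x-b\|_1/(2d)$, by a union bound over the $r$ actions. Leaf $k$ followed by $(j,1,\sigma)$ has probability at least $(1-\rho)(1-\alpha)/(2d)$. Hence

$$\|y-\bar b\|_1\le\frac{\|x-b\|_1}{(1-\rho)(1-\alpha)}\le4\|x-b\|_1\le\frac d{100}$$

for small $c$. □

### A.4 Proof of Theorem 4.1

We repeatedly use one fact. Suppose that a hidden sign is observed through independent signs whose mean is $a$ times its value. Its posterior mean $\mu$ is a martingale, and one observation moves it by at most $a(1-\mu^2)/(1-a|\mu|)\le2a$. Consequently,

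$$k\text{ observations move the posterior mean by at most }4a^2k\text{ in mean square.}\tag{2}$$

Let $n=\lfloor10^{-5}/\Delta^2\rfloor$. For small $c$ we have $n\ge1000d$. We show that

$$m>M^2pdn/100,$$

and the right side is $\Omega(SM/(r^7\varepsilon^2))$.

Suppose otherwise. Halt every experiment just before the agent would take its $(m+1)$th exploration action, and assign a fixed default policy to unanswered queries. On the event guaranteed by definition 1.1, no halt occurs and all queries are answered correctly.

**Step 1: A neglected target** A *target* consists of an epoch $e$, an index $t$, and a leaf $u$ owned by $t$. There are $M^2pd$ targets. Each identifies a query in epoch $e$, namely the start state of the tree of $u$ together with the welfare function indexed by $u$.

For a target, count the following exploration actions:

- $X_0$, those taken at $u$ before epoch $e$;
- $X_1$, those taken at $u$ during epoch $e$;
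- $X_2$, those taken at the start states of window $(e,t)$.

The sum of $X_0/M+X_1+X_2/d$ over all targets is at most $3m$. By averaging and Markov's inequality, some target satisfies

$$\mathbb P(X_0\le Mn,\ X_1\le n,\ X_2\le dn)\ge0.97\tag{3}$$

in the reference experiment. Fix this target, and let $\tau$ be the hidden vector of $u$.

**Step 2: Postponing the choice of $U$** Modify the MDP so that window $(e,t)$ has no private cells and always uses its $d$ default cells. Call these the *originals*, and let $\bar b$ be their parities. Add one *spare* cell of each type, with independent uniform signs.

Every other window uses at most one original. If it uses the original of type $j$, add a second copy of its start states, in which the spare of type $j$ replaces that original. As before, label all states by a uniformly random permutation. This random MDP is drawn before the interaction begins.

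At the beginning of epoch $e$, or at the halt if that comes first, the adversary chooses $U\subseteq[d]$. If $|U|\le2qd$, it queries the second copies in place of the first for exactly the types $j\in U$. Otherwise it uses no second copies.

The states in use then form a reference MDP in which window $(e,t)$ drew $U$. For each replaced type, the spare serves as the pool cell and the original serves as the private cell.

Let $N_j^\pm$ count the transitions from $u$ to $(j,1,\pm1)$ before epoch $e$, and put

$$\mu_j=\tanh\big((N_j^+-N_j^-)\operatorname{artanh}\alpha\big).$$

We consider two adversaries, which include each $j$ in $U$ independently with respective probabilities

$$q\qquad\text{and}\qquad q\big(1+\tfrac14\bar b_j(\tau_j-\mu_j)\big).$$

Call the resulting laws $\mathbb P_0$ and $\mathbb P_1$. Under $\mathbb P_0$, the set $U$ could have been drawn in advance. The interaction therefore has the law of the reference experiment, and (3) holds.

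Let $\phi_j=1$ for $j\in U$, and $\phi_j=-q/(1-q)$ otherwise. Then

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_j\big(1+\tfrac14\phi_j\bar b_j(\tau_j-\mu_j)\big).\tag{4}$$

**Step 3: The view** Generate all transitions from tapes that are independent given the MDP. The tape of $u$ lists its successive destinations. The tape of a lever lists signs of mean $\Delta b_{j,i}$, and the destination is the next entry times the action. The start states of $(e,t)$ share one tape, each entry of which names a lever or says "tree."

Let $\mathcal F$ comprise:

- the layout and labels of the MDP, and the agent's coins;
- all hidden signs and tapes, except those of $u$ and of the originals;
- the first $X_0$ entries of the tape of $u$.

The *view* $\mathcal V$ comprises $\mathcal F$ together with:

- the set $U$ and the next $n$ entries of the tape of $u$;
- all signs and tapes of the originals $j\notin U$;
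- the first $n$ entries of each lever tape of the originals $j\in U$.

No original is visited before epoch $e$, and $X_0$ is a stopping time for the tape of $u$ given the rest of $\mathcal F$. The likelihoods therefore factor over hidden signs. In particular, $\mathbb E_0[\tau_j\mid\mathcal F]=\mu_j$, and under $\mathbb P_0$ all the $\tau_j$ and $b_{j,i}$ are independent given $\mathcal V$. Write

$$\mu_j'=\mathbb E_0[\tau_j\mid\mathcal V],\qquad\beta_j=\mathbb E_0[\bar b_j\mid\mathcal V].$$

For $j\notin U$ we have $\beta_j=\bar b_j$. For $j\in U$, $\beta_j$ is a product of $r$ independent posterior means, so (2) gives

$$\mathbb E_0[\beta_j^2\mid j\in U]\le(4\Delta^2n)^r\le q.\tag{5}$$

**Step 4: The views are almost identically distributed** By (4), the likelihood ratio of the view is $\prod_jD_j$, where

$$D_j=1+\tfrac14\phi_j\beta_j(\mu_j'-\mu_j)\in\left[\tfrac12,\tfrac32\right].$$

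Condition on $\mathcal F$ and on the relay indices of the $n$ new entries of the tape of $u$. These indices are independent of $\tau$. Suppose that $k_j$ of them equal $j$.

Under $\mathbb P_0$, the $D_j$ are then independent. The difference $\mu_j'-\mu_j$ is independent of $\phi_j\beta_j$, has mean zero, and has mean square at most $4\alpha^2k_j$. By (5),

$$\mathbb E_0\phi_j^2\beta_j^2\le\frac{q^2}{1-q}+q^2\le3q^2.$$

Thus the conditional mean of $D_j^2$ is at most $1+q^2\alpha^2k_j$. Since $q\alpha=\Delta$ and $\sum_jk_j=n$, we get $\mathbb E_0\prod_jD_j^2\le\exp(\Delta^2n)$. The total variation distance between the two laws of $\mathcal V$ is at most

$$\tfrac12\sqrt{\exp(10^{-5})-1}<0.01.$$

**Step 5: Most views are good** Call a view *good* if it satisfies the following conditions.

1. $|U|\le2qd$, and the run through epoch $e$ reads only tape entries contained in the view.
2. $\sum_j(\mu_j')^2\le d/20$.
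3. $\sum_{j\in U}|\beta_j|\le qd/20$.

Condition 1 can be checked from the view by simulating the run. When it holds, the view determines the answer to the target query, and hence the quantities $y$ and $\theta$ of lemma 4.2.

We bound the failure probabilities under $\mathbb P_0$. The event in (3) fails with probability at most $0.03$. By Chebyshev's inequality, $|U|>2qd$ with probability at most $M^{-2}$.

Outside these events, the originals $j\in U$ are reached only from the start states of $(e,t)$. Among the first $dn$ entries of their shared tape, a given lever is named a binomial number of times, with mean $n/(2r)$. By Chebyshev's inequality and a union bound, some lever is named more than $n$ times with probability at most $2d/n\le0.002$. If no lever is, condition 1 holds.

For condition 2, let $\mu_j(k)$ be the posterior mean of $\tau_j$ after $k$ entries of the tape of $u$. Doob's inequality and (2) give

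$$\mathbb E_0\max_{k\le(M+1)n}\mu_j(k)^2\le\frac{16\alpha^2(M+1)n}d\le32\Delta^2n.$$

By Markov's inequality, the probability that $X_0\le Mn$ and condition 2 fails is at most $0.0064$.

By (5) and Markov's inequality, condition 3 fails with probability at most $20\sqrt q$. Altogether, $\mathbb P_0(\text{good})\ge0.95$ for large $M$.

**Step 6: No answer suits both posteriors** Let *success* be the event that

$$\sum_{j\notin U}|y_j-\bar b_j|\le\frac d{100}\qquad\text{and}\qquad\left|\frac{\langle\tau,y\rangle}d-\theta\right|\le\frac q{100}.\tag{6}$$

The MDP has the same prior under both laws, and $|\langle\tau,\bar b\rangle|\le10\sqrt d$ with probability at least $0.99$. The agent's guarantee applies to each fixed MDP and to either adversary. By lemma 4.2, the failure probabilities under $\mathbb P_0$ and $\mathbb P_1$ therefore sum to at most $0.22$.

Fix a good view. It determines whether the first inequality of (6) holds. If that inequality is violated, failure is certain under both laws, so suppose it holds.

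The density (4) is a product, so the $\tau_j$ are independent given the view under $\mathbb P_1$ as well. Using $\tau_j^2=1$,

$$\mathbb E_1[\tau_j\mid\mathcal V]=\frac{\mu_j'+\frac14\phi_j\beta_j(1-\mu_j\mu_j')}{D_j}=\mu_j'+\phi_j\beta_j\kappa_j,\qquad\kappa_j=\frac{1-(\mu_j')^2}{4D_j}.$$

Here $(1-(\mu_j')^2)/6\le\kappa_j\le\frac12$, and $y_j\bar b_j=1-|y_j-\bar b_j|$. The two conditional means of $\langle\tau,y\rangle/d$ thus differ by

$$\frac q{(1-q)d}\sum_{j\notin U}y_j\bar b_j\kappa_j-\frac1d\sum_{j\in U}y_j\beta_j\kappa_j\ \ge\ q\left(\frac{1-2q-\frac1{20}}6-\frac1{200}\right)-\frac q{40}\ \ge\ \frac q{10}.$$

One of these means lies at distance at least $q/25$ from the interval $[\theta-q/100,\theta+q/100]$. Both conditional variances are at most $1/d$. Under the corresponding law, Chebyshev's inequality bounds the conditional probability of success by $625/(q^2d)=625/M$.

Integrate over good views against the minimum of the two laws of $\mathcal V$. By steps 4 and 5, the failure probabilities sum to at least $(1-625/M)(0.95-0.01)$. This exceeds $0.22$ for large $M$, a contradiction.

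**Step 7: The term $SA/\varepsilon^2$** This is the standard change of measure of Mannor and Tsitsiklis (2004). Take $S-1$ states whose actions all lead to a sink, and give all beneficiaries the same Bernoulli reward. Every Gini welfare function then equals the scalar value. Let action 1 have mean $\frac12+4\varepsilon$ and all others mean $\frac12$, and query each state in turn.

For a pair $(s,a)$ with $a\ne1$, consider the alternative MDP in which its mean is $\frac12+8\varepsilon$. A correct answer at $s$ gives action 1 probability at least $\frac34$ in the first MDP and at most $\frac14$ in the alternative. The two halted transcripts therefore have Kullback–Leibler divergence $\Omega(1)$.

Each sample of $(s,a)$ contributes $O(\varepsilon^2)$ to this divergence. In the first MDP, the pair is thus sampled $\Omega(\varepsilon^{-2})$ times in expectation. Summing over pairs gives $m=\Omega(SA/\varepsilon^2)$, and combining the two lower bounds proves the theorem. □
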